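# Sequential Channel Accessing Control: How Much Throughput Can Recall Add?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In sequential sensing, probing and accessing (*s*-SPA), a user examines independent channels one at a time, loses a fraction $\beta$ of the slot at each step, and cannot return to a skipped channel. Learning policies such as IE-OSP aim at the best strategy of this kind. We bound how much more a user could earn by choosing channels adaptively and recalling any probed channel. For Rayleigh channels with arbitrary idle probabilities and mean SNRs, for every $\beta$ and every number of channels, the throughput ratio is at most $\alpha<1.38$, the constant of the order-selection prophet inequality. A Rayleigh example has ratio above $1.22$. For arbitrary rate distributions, the worst ratio is at most $e/(e-1)$ and tends to exactly $\alpha$ as $\beta\to0$. For identically distributed channels, the worst ratio over all distributions, channel numbers and $\beta$ is exactly the Hill–Kertz constant $\kappa\approx1.341$. The proofs rest on a new upper bound for adaptive probing, which ranks the channels separately at each rate level.**

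***Index Terms*—Opportunistic spectrum access, sequential probing, recall, optimal stopping, prophet inequality.**

## I. Introduction

An opportunistic user must find an idle channel of good quality before it transmits, and every measurement shortens the transmission. Yang *et al.* [1] study this problem when the channel statistics are unknown. Their IE-OSP policy seeks the best sensing order and access thresholds, and their simulations show gains of 25–30% over simpler schemes.

The target of IE-OSP is a strategy without recall. The authors of [1] note that returning to a probed channel could improve their results, but exclude it to protect primary users. They do not quantify the loss. No improvement in learning can recover this loss, because it is already present in the benchmark against which regret is measured.

Recall lets the user keep a fallback, choose the next channel according to that fallback, and decide when further probing is no longer worth the time. Standard prophet inequalities do not capture this combination. A prophet sees every channel for free, and its advantage is unbounded when the slot permits only a few probes.

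This paper makes two contributions.

First, we give an explicit upper bound on the throughput of every adaptive strategy with recall (Theorem 1). It applies to independent channels under any log-concave time cost, including the linear cost of [1].

Second, we convert this bound into strategies without recall. In the Rayleigh model of [1], recall adds less than 38% for every choice of parameters (Theorem 2), and it can add more than 22%. When arbitrary rate distributions are allowed, we identify the worst ratio exactly in two settings. It tends to the order-selection constant $\alpha$ for heterogeneous channels as $\beta\to0$, and it equals the Hill–Kertz constant $\kappa$ for identical channels over all $\beta$ (Theorems 3–5).

Section II reviews earlier work, and Section III states the model. Section IV proves the upper bound, Section V removes recall, and Section VI gives the examples. Section VII concludes.

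## II. Related Work

### A. Sequential Sensing With and Without Recall

Sabharwal *et al.* [2] derive stopping rules for identical Rayleigh channels, and Jiang *et al.* [3] optimize the sensing order. Guha *et al.* [4] and Chang and Liu [5] study probing with recall. Learning is added in [1], and recent regret bounds for repeated stopping problems appear in [6], [7].

These works optimize or learn within a given protocol. Our question concerns the distance between the optima of two protocols.

### B. Prophet Inequalities and Adaptive Probing

For identically distributed variables and free observations, the sharp prophet constant is due to Hill and Kertz [8], Kertz [9] and Correa *et al.* [10]. Peng and Tang [11] and Bubna and Chiplunkar [12] treat different distributions with a freely chosen order. Liu *et al.* [13] recover the identical-distribution constant for variables that are rarely nonzero. We use their idea of separating a few large variables from many small ones.

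When each box has its own fixed cost, Weitzman's index rule [14] is optimal, and capping the values relates search to prophet inequalities [15], [16]. With a budget of $K$ probes and no time cost, the problem with recall is called adaptive ProbeMax. Epstein and Ma [17] and Gallego and Segev [18] obtain the factor $e/(e-1)\approx1.582$ for it with nonadaptive stopping strategies. This is the closest earlier comparison that we know.

Here the cost of a probe depends on its position, so the index reduction does not apply. Our upper bound refines the single-level bound of [18], and its product form resembles Whittle's retirement formula [19]. The lanes of Section V adapt the convex-chain decomposition used for levels in line arrangements [20], [21].

## III. System Model and Problem Formulation

The channel set is $\Omega=\{1,\ldots,N\}$. In a slot, channel $i$ offers a rate $X_i\ge0$ with finite mean and distribution function $F_i$. Rates are independent and remain fixed during the slot. In the *Rayleigh model* of [1],

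$$X_i=a_i\ln(1+q_i),$$

where $a_i$ is Bernoulli with mean $\theta_i$, and $q_i$ is an independent exponential variable with mean $\gamma_i$.

The user may probe at most $K\le N$ channels and may access only a probed channel. Accessing rate $x$ after $k$ probes earns $c_kx$, where

$$c_0=1,\qquad c_k=\rho_1\cdots\rho_k,\qquad 1\ge\rho_1\ge\cdots\ge\rho_K>0. \tag{1}$$

The *linear cost* $c_k=1-k\beta$ satisfies (1), since $\rho_k=1-\beta/c_{k-1}$. As in [1], it comes with $K=\min(N,\lfloor1/\beta\rfloor)$. A last step with $c_K=0$ is useless and is deleted.

Let $V$ be the largest expected reward of a fixed sensing order with a stopping rule that can access only the channel just probed. This is the benchmark of [1]. Let $R$ be the largest expected reward when channels are chosen adaptively and any probed channel may be accessed. Both use the true statistics. We study $R/V$, excluding the trivial case $V=0$.

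Define the *curve* of channel $i$ by

$$h_i(x)=E\max(x,X_i),\qquad x\ge0.$$

It is convex, nondecreasing and 1-Lipschitz, with right derivative $F_i$. We call the channels *single-crossing* if $\{x:h_i(x)>h_j(x)\}$ is an interval, possibly empty, for every ordered pair $i,j$.

We use two published results, both for independent, nonnegative, integrable variables observed at no cost.

*Fact 1 (order selection [11]):* Let $\alpha$ be the smallest constant such that every finite family $Y_1,\ldots,Y_n$ has an order whose optimal stopping value is at least $\alpha^{-1}E\max_sY_s$. Then $\alpha\le1/0.725<1.38$.

*Fact 2 (identical distributions [8]–[10]):* If the variables are identically distributed, the smallest such constant valid for all $n$ is $\kappa\approx1.341$, the solution of

$$\int_0^1\frac{du}{u(1-\ln u)+\kappa-1}=1.$$

In particular, $\kappa\le\alpha$. Table I collects the notation.

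**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $R,\ V$ | optimal throughput with and without recall |
| $h_{(k)}(x)$ | $k$th largest of the numbers $h_i(x)$ |
| $F_{(k)}$ | right derivative of $h_{(k)}$ |
| $P_k$ | $F_{(1)}\cdots F_{(k)}$, with $P_0=1$ |
| $z_k$ | smallest $x\ge0$ with $\rho_kh_{(k)}(x)\le x$ |
| $\psi_A(y)$ | value at time 1 of the solution of $u'=A(u)$, $u(0)=y$ |

## IV. Understanding Recall in *s*-SPA

### A. Optimal Strategies Under Perfect Statistics

Backward induction gives

$$V=\max\ (\rho_1h_{i_1})\circ\cdots\circ(\rho_mh_{i_m})(0), \tag{2}$$

where the maximum is over lists of $m\le K$ distinct channels.

Let $W(x)$ be the optimal reward with recall for a user who starts with a fallback of rate $x$. Then $R=W(0)$. If $K=0$, then $W(x)=x$. Otherwise,

$$W(x)=\max\Big\{x,\ \max_i\rho_1E\,W_{-i}(\max(x,X_i))\Big\}, \tag{3}$$

where the subscript $-i$ refers to the problem with channels $\Omega\setminus\{i\}$ and factors $\rho_2,\ldots,\rho_K$.

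To bound $R/V$, it suffices to consider finite supports with $F_i(0)>0$. Indeed, apply the following operations to each rate.

1. Cap it so that $h_i(x)-x$ becomes $(h_i(x)-x-\epsilon)^+$.
2. Round it randomly, without bias, to a neighboring multiple of $\epsilon$. This replaces its curve by the linear interpolant on that grid.
3. Set it to zero with probability $\epsilon$. This multiplies $h_i(x)-x$ by $1-\epsilon$.

Each operation preserves single crossing, equality of distributions, and upper bounds on $\Pr[X_i>0]$. The resulting rates $X_i'$ satisfy $E|X_i-X_i'|\to0$ as $\epsilon\to0$. A strategy for either system can be run on the other by sampling the coupled rate after each probe. Hence $R$ and $V$ change by at most $\sum_iE|X_i-X_i'|$.

We assume such finite supports throughout Sections IV and V.

### B. A Ranking Bound

The function $x-\rho_kh_{(k)}(x)$ is continuous and nondecreasing. Thus $\rho_kh_{(k)}(x)>x$ exactly when $x<z_k$, and $\rho_kh_{(k)}(z_k)=z_k$. Also $z_1\ge\cdots\ge z_K$. Put

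$$d(x)=\#\{k\le K:x<z_k\},\qquad Q(x)=c_{d(x)}P_{d(x)}(x). \tag{4}$$

At level $x$, this formula pairs the $k$th best channel with the $k$th step. It keeps the pair if that step alone would improve on a fallback of rate $x$.

*Theorem 1:* For independent, finitely supported rates and any cost satisfying (1),

$$W(x)\le U(x):=x+\int_x^\infty(1-Q(t))\,dt.$$

In particular, $R\le\int_0^\infty(1-Q)$.

*Proof:* Partition $[0,\infty)$ into finitely many half-open *cells*, on each of which all curves are affine and one ranking of the channels is valid. Include the points $z_k$ among the boundaries, and refine the partition whenever needed. We first describe what happens at a boundary.

*Lemma 1:* Let $x>0$ be a boundary, and let $k\le k'$. There is an injection $\sigma$ from the top $k$ channels of the right cell into the top $k'$ channels of the left cell such that

$$h_{\sigma(j)}(x)=h_j(x),\qquad F_{\sigma(j)}(x-)\le F_j(x).$$

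The $k'-k$ channels missed by $\sigma$ have heights $h_{(k+1)}(x),\ldots,h_{(k')}(x)$. Consequently, every $P_k$ is nondecreasing.

*Proof:* By continuity, the heights at $x$ of the two sets are the $k$ largest and the $k'$ largest heights, counted with multiplicity. Map each channel belonging to both sets to itself. The other channels $j$ of the right set can then be matched to distinct unused channels $i$ of the left set with the same height.

Such a $j$ is outside the left set, so $h_i\ge h_j$ on the left cell, with equality at $x$. Therefore $F_i(x-)\le F_j(x-)\le F_j(x)$. Taking $k'=k$ and multiplying gives $P_k(x-)\le P_k(x)$. ∎

We prove the theorem by induction on $K$, the case $K=0$ being immediate. Fix a first channel $i$, and define

$$D(x)=U(x)-\rho_1E\,U_{-i}(\max(x,X_i)).$$

Since $U(x)\ge x$, by (3) it suffices to show $D\ge0$. The function $D$ is continuous, and inside cells

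$$D'=Q-\rho_1F_iQ_{-i}.$$

For $1\le k<K$, let $w_k$ be the smallest $x\ge0$ with $\rho_{k+1}h_{(k)}(x)\le x$. Equality holds at $w_k$. Put $w_0=\infty$ and $w_K=0$. Then

$$0=w_K\le z_K\le w_{K-1}\le\cdots\le w_1\le z_1<w_0. \tag{5}$$

In $Q_{-i}$, the factor $\rho_l$ is paired with the $(l-1)$th best channel other than $i$. The height of that channel lies between $h_{(l)}$ and $h_{(l-1)}$. This pair is therefore kept if $x<z_l$ and dropped if $x\ge w_{l-1}$.

Let $r$ be the rank of $i$ on the current cell. There are two cases.

1) *The cell lies in $[w_k,z_k)$, with $1\le k\le K$.* Here $Q=c_kP_k$, and $Q_{-i}$ keeps exactly the steps $2,\ldots,k$. If $r\le k$, then $D'=0$. If $r>k$, then $D'=c_kP_{k-1}(F_{(k)}-F_i)$. In either case, $D'$ is the derivative on the cell of

$$J_k(x)=c_kP_{k-1}(x)\big(h_{(k)}(x)-h_i(x)\big)^+.$$

2) *The cell lies in $[z_{k+1},w_k)$, with $0\le k<K$.* Again $Q=c_kP_k$. For $k\ge1$, the product $Q_{-i}$ keeps steps $2,\ldots,k$, keeps step $k+1$ exactly when $r>k$, and drops all later steps. For $k=0$ it equals 1.

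If $r\le k$, then $D'=0$ and $\rho_{k+1}h_i(x)>x$. If $r>k$, then $D'=c_kP_k(1-\rho_{k+1}F_i)$ and $\rho_{k+1}h_i(x)\le x$. In either case, $D'$ is the derivative on the cell of

$$\widetilde J_k(x)=c_kP_k(x)\big(x-\rho_{k+1}h_i(x)\big)^+.$$

Let $J\ge0$ equal $J_k$ or $\widetilde J_k$ on the corresponding interval. By Lemma 1, each of these functions has only upward jumps. At the junctions in (5),

$$J_k(z_k)=\widetilde J_{k-1}(z_k),\qquad
\widetilde J_k(w_k)=\rho_{k+1}F_{(k)}(w_k)J_k(w_k)\le J_k(w_k).$$

If several junctions coincide, apply these relations successively. It follows that $J$ has only upward jumps.

Thus $D-J$ is constant on cells and nonincreasing overall. Beyond all supports, $D(x)=J(x)=(1-\rho_1)x$. Hence $D\ge J\ge0$ everywhere, which proves Theorem 1. ∎

### C. Challenges

The integral in Theorem 1 resembles the expected maximum of $K$ independent variables, one for each rank. Two obstacles prevent an immediate use of Fact 1.

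1) The ranked curve $h_{(k)}$ need not be convex, so $F_{(k)}$ need not be a distribution function.

2) After the ranked curves are rearranged into convex ones, a channel may appear in several of them at different levels. A real strategy can probe it only once.

## V. Removing Recall

### A. Construction of the Lanes

We construct *lanes* $L_s:[0,z_s]\to[0,\infty)$ for $1\le s\le K$. On a cell with $d(x)=k$, lanes $1,\ldots,k$ will follow the curves of the top $k$ channels, one channel per lane.

Sweep the cells from right to left. At a boundary $x>0$, suppose $d=k$ on the right and $d=k'$ on the left. A lane following channel $j$ on the right continues along $\sigma(j)$ on the left, with $\sigma$ from Lemma 1. For $k<s\le k'$ we have $z_s=x$, and we start lane $s$ on an unmatched channel of height $h_{(s)}(x)$. If $z_s=0$, set $L_s(0)=0$.

By Lemma 1, every lane is continuous and convex, and $\rho_sL_s(z_s)=z_s$. Define

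$$f_s(y)=\begin{cases}\rho_sL_s(y),&y<z_s,\\ y,&y\ge z_s.\end{cases} \tag{6}$$

This function is continuous and convex, has slopes in $[0,1]$, and eventually equals $y$. Its right derivative is therefore the distribution function of a variable $Y_s\ge0$, and $f_s(y)=E\max(y,Y_s)$.

The product of these distribution functions is $Q$. Taking the $Y_s$ independent, Theorem 1 gives

$$R\le E\max_sY_s. \tag{7}$$

### B. Analysis for Rayleigh Channels

*Theorem 2:* For independent single-crossing channels, any $K\le N$, and any cost satisfying (1),

$$R\le\alpha V<1.38\,V.$$

In particular, this holds in the Rayleigh model for all $N$, $\beta$, $\theta_i$ and $\gamma_i$.

*Proof:* Call functions $L_1,\ldots,L_K$ *realizable* if, for every $S\subseteq\{1,\ldots,K\}$ and all points $y_s\in[0,z_s)$, $s\in S$, there are distinct channels $j_s$ with

$$h_{j_s}(y_s)\ge L_s(y_s),\qquad s\in S.$$

For later use, we allow an additional set $B$ of *free* channels. They take no time, do not count toward $K$, and are excluded from the rankings and from the choice of the $j_s$. Let $V_B$ be the optimal value without recall in that system, so $V_\emptyset=V$.

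*Lemma 2:* Let $L_1,\ldots,L_K$ be realizable, and define $f_s$ by (6). Any composition of the maps $f_1,\ldots,f_K$ and $h_i$, $i\in B$, using each once, has value at most $V_B$ at zero.

*Proof:* Let $y_s$ be the argument at which $f_s$ is evaluated. Delete each $f_s$ with $y_s\ge z_s$, which changes nothing. Replace the other $f_s$ by $\rho_sh_{j_s}$, using realizability. The new maps are nondecreasing and dominate the old maps at the old arguments. By induction from the inside, the composition does not decrease.

The new composition is the optimal stopping value of a list of distinct channels. In this list, a reward obtained after $l$ nonfree probes is multiplied by a product of $l$ of the factors $\rho_s$, with distinct indices. By (1), that product is at most $c_l$. ∎

*Lemma 3:* The lanes of single-crossing channels are realizable.

*Proof:* Fix a set $S$ and points $y_s$, and let

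$$C=\{j:h_j(y_s)\ge L_s(y_s)\text{ for some }s\in S\}.$$

Since $S$ is arbitrary, Hall's marriage theorem reduces the claim to $|C|\ge|S|$. This is clear if $C=\Omega$. Otherwise put $M(x)=\max_{j\notin C}h_j(x)$. Then $L_s(y_s)>M(y_s)$ for all $s\in S$.

For each channel $i$, the set $I_i=\{x:h_i(x)>M(x)\}$ is an intersection of intervals, and hence an interval. It is empty if $i\notin C$.

For $s\in S$, define

$$t_s=\inf\{t\in[0,y_s]:L_s>M\text{ on }[t,y_s]\}.$$

By continuity and $y_s<z_s$, we have $L_s>M$ immediately to the right of $t_s$. Moreover, either $t_s=0$ or $L_s(t_s)=M(t_s)$.

Let $i_s$ be the channel followed by lane $s$ immediately to the right of $t_s$. Then $i_s\in C$. Because $I_{i_s}$ is an interval, $t_s=\inf I_{i_s}$.

If $i_s=i_{s'}$, it follows that $t_s=t_{s'}$. The two lanes then follow the same channel on the same cell, so $s=s'$. Thus $s\mapsto i_s$ is an injection from $S$ into $C$. ∎

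By Fact 1 and (7), some composition of the lane maps has value at least $R/\alpha$ at zero. Lemmas 2 and 3 give $V\ge R/\alpha$.

It remains to check single crossing in the Rayleigh model, before the approximation of Section IV-A. There,

$$\Pr[X_i>x]=\theta_i\exp\!\big(-(e^x-1)/\gamma_i\big).$$

The difference of two such tails changes sign at most once, and $h_i(x)-h_j(x)$ is its integral over $[x,\infty)$. If the difference is first nonnegative and then nonpositive, $h_i-h_j$ is nonincreasing up to the crossing and nonpositive afterward. In the opposite case, $h_i-h_j$ is first nondecreasing and then nonincreasing. With no sign change it is monotone. In every case, its positivity set is an interval. This proves Theorem 2. ∎

The last argument also applies when $\ln(1+q)$ is replaced by any common nonnegative, nondecreasing rate function with finite means, such as a finite modulation table.

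### C. Analysis for Arbitrary Channels

*Theorem 3:* Let the independent rates have arbitrary distributions.

(a) For every cost satisfying (1), $R\le\frac{e}{e-1}V$.

(b) For the linear cost, if $\Pr[X_i>0]\le\theta<1$ for all $i$, then

$$R\le\kappa\,\frac{1+\beta}{1-\theta}\,V.$$

(c) For the linear cost, as $\beta\to0$,

$$R\le\Big(\alpha+O\big(\sqrt{\beta\ln(1/\beta)}\big)\Big)V,$$

uniformly in $N$ and in the distributions.

*Proof:* We use the ranked curves $h_{(k)}$ in place of the lanes. They are always realizable: for $k=1,2,\ldots$, choose an unused channel among the top $k$ at the prescribed point. Their maps (6) are

$$f_k(y)=y+g_k(y),\qquad g_k(y)=\big(\rho_kh_{(k)}(y)-y\big)^+.$$

Each $f_k$ is nondecreasing, and each $g_k$ is nonnegative and nonincreasing. By the rearrangement inequality,

$$G(y):=\sum_kg_k(y)=\max\sum_{k=1}^m\big(\rho_kh_{i_k}(y)-y\big),$$

where the maximum is over lists of $0\le m\le K$ distinct nonfree channels. Thus $G$ is convex. Its negative right derivative is the nonincreasing function

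$$\ell(x)=\sum_{k\le d(x)}\big(1-\rho_kF_{(k)}(x)\big).$$

*Lemma 4:* Start at zero and follow $y'=G(y)$ for total time 1. At any prescribed moments, apply each $h_i$, $i\in B$, once. The final value is at most $V_B$.

*Proof:* Assign independent uniform times $\tau_k\in[0,1]$ to the maps $f_k$, and the prescribed times to the free channels. Let $Z(t)$ result from applying to zero, chronologically, all maps with time at most $t$. Lemma 2 gives $Z(1)\le V_B$.

Let $Z_k(t)$ be the same process with $f_k$ omitted. It is independent of $\tau_k$, and $Z_k(t)\le Z(t)$ by monotonicity. Almost surely, the jump of $Z$ at $\tau_k$ is $g_k(Z_k(\tau_k))$. Between prescribed times, $\mu(t)=EZ(t)$ is therefore absolutely continuous, and almost everywhere

$$\mu'(t)=\sum_kE\,g_k(Z_k(t))\ge E\,G(Z(t))\ge G(\mu(t)).$$

At a prescribed time, Jensen's inequality gives $Eh_i(Z)\ge h_i(EZ)$. Since $G$ is Lipschitz and each $h_i$ is nondecreasing, $\mu$ dominates the deterministic trajectory. ∎

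*Lemma 5:* Let $\lambda\ge0$ be bounded, nonincreasing and right-continuous, with bounded support. Put $A(y)=\int_y^\infty\lambda$. Then

$$\int_0^\infty(1-e^{-\lambda})\le\kappa\,\psi_A(0). \tag{8}$$

Also, with $F_B=\prod_{i\in B}F_i$,

$$\int_0^\infty(1-F_Be^{-\ell})\le\alpha V_B. \tag{9}$$

*Proof:* For large $n$, take $n$ independent variables with tail $\lambda/n$. Their expected maximum tends to the left side of (8). Each has curve $y+A(y)/n$, which differs uniformly by $O(n^{-2})$ from the flow of $A$ for time $1/n$. All these maps are 1-Lipschitz, so the total error is $O(1/n)$. Fact 2 gives (8).

For (9), take $\lambda=\ell$, add the variables $X_i$ with $i\in B$, and use Fact 1. By the same error estimate and Lemma 4, every order has value at most $V_B+O(1/n)$. ∎

*Lemma 6:* For the linear cost, let $\theta(x)=\max_{i\notin B}\Pr[X_i>x]$. Then

$$1-e^{-\ell(x)}\ge\frac{1-\theta(x)}{1+\beta}\,(1-Q(x)). \tag{10}$$

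*Proof:* Suppress $x$, and assume $\theta<1$, since otherwise the claim is trivial. For $F\in[1-\theta,1]$,

$$1-\rho F=F(1-\rho)+(1-F)\ge(1-\theta)(1-\rho-\ln F).$$

Hence $\ell\ge(1-\theta)v$, where $v=\sum_{k\le d}(1-\rho_k)-\ln P_d$. Furthermore,

$$1-\rho_k=\frac{\beta}{c_{k-1}}\ge\ln\frac{c_{k-1}+\beta}{c_k+\beta}.$$

Telescoping gives

$$e^{-v}\le\frac{(c_d+\beta)P_d}{1+\beta}\le\frac{Q+\beta}{1+\beta}.$$

Finally, concavity gives $1-e^{-(1-\theta)v}\ge(1-\theta)(1-e^{-v})$. ∎

We now prove the three assertions.

*(a)* Take $B=\emptyset$. Since $1-Q\le\min(1,\ell)$, Theorem 1 gives $R\le y+G(y)$ for every $y\ge0$. The flow of $G$ thus satisfies $y'\ge R-y$. By Lemma 4, $V\ge\psi_G(0)\ge(1-1/e)R$.

*(b)* Take $B=\emptyset$ and integrate (10). Then apply Theorem 1, inequality (8) with $\lambda=\ell$, and Lemma 4.

*(c)* For small $\beta$, set

$$\epsilon=\sqrt{\beta\ln(1/\beta)},\qquad b=\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil,\qquad \eta=\frac{b\beta}{1-\beta}=O(\epsilon).$$

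Adding channels of rate zero changes neither $R$ nor $V$, so assume $N\ge b+\lfloor1/\beta\rfloor$.

Let $t_i=\min\{x\ge0:\Pr[X_i>x]\le\epsilon\}$, and let $B$ consist of $b$ channels with the largest $t_i$. Form $Q$ and $\ell$ from the remaining channels. If $x\ge\min_{i\in B}t_i$, then $\theta(x)\le\epsilon$. Otherwise, $F_B(x)\le(1-\epsilon)^b\le\epsilon$. Thus $F_B(x)\theta(x)\le\epsilon$ for all $x$.

Revealing the channels in $B$ for free at the start can only help a user with recall. Applying Theorem 1 with fallback $\max_{i\in B}X_i$ gives

$$R\le\int_0^\infty(1-F_BQ).$$

By (10), $e^{-\ell}-Q\le(\theta(x)+\beta)(1-Q)$. Since $1-Q\le1-F_BQ$,

$$1-F_Be^{-\ell}\ge(1-\epsilon-\beta)(1-F_BQ).$$

Together with (9), this yields

$$(1-\epsilon-\beta)R\le\alpha V_B. \tag{11}$$

It remains to pay for the free channels. Take a list and stopping rule attaining $V_B$. Delete each nonfree channel independently with probability $\eta$, and replace its observation by a simulated sample. If the rule accepts a simulated sample, stop with reward zero. The joint distribution of the selected entry and its sampled rate is unchanged and is independent of the deletions.

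The $l$th nonfree channel, conditional on being retained, has expected position at most $b+1+(l-1)(1-\eta)$. Its expected time factor is at least

$$1-\beta\big(b+1+(l-1)(1-\eta)\big)=(1-\eta)c_l.$$

A free channel preceded by $l$ nonfree channels has expected time factor at least

$$1-b\beta-l(1-\eta)\beta\ge(1-\eta)c_l.$$

Stopping when the slot runs out only replaces negative time factors by zero. Each entry is retained with probability at least $1-\eta$, so $V\ge(1-\eta)^2V_B$. With (11), this proves (c) and Theorem 3. ∎

### D. Analysis for Identical Channels

For identical channels, the correction factor in Theorem 3(b) can be removed.

*Theorem 4:* Suppose every rate distribution that occurs is shared by at least $K$ channels, as is the case when all channels are identically distributed. For every cost satisfying (1),

$$R\le\kappa V.$$

*Proof:* Here $h_{(1)}=\cdots=h_{(K)}=\max_ih_i=:h$. This function is convex, and its right derivative $F$ is positive by Section IV-A. Define

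$$\lambda_k(x)=-\ln(\rho_kF(x))\,\mathbf 1\{x<z_k\},\qquad A_k(y)=\int_y^\infty\lambda_k.$$

Each $\lambda_k$ is nonincreasing. In the notation of Section V-C,

$$g_k(y)=\int_y^\infty(1-e^{-\lambda_k})\le A_k(y),\qquad Q=e^{-\sum_k\lambda_k}.$$

*Lemma 7:* For all $y\ge0$, $\psi_{A_k}(y)\le f_k(y)$.

*Proof:* The claim is immediate for $y\ge z_k$. Otherwise, let $u'=A_k(u)$ with $u(0)=y$, and set

$$\Phi(t)=u(t)+\int_{u(t)}^\infty\big(1-e^{-(1-t)\lambda_k(x)}\big)\,dx.$$

This function is continuous. Except at finitely many times,

$$\Phi'(t)=\int_{u(t)}^\infty\lambda_k(x)\Big(e^{-(1-t)\lambda_k(u(t))}-e^{-(1-t)\lambda_k(x)}\Big)dx\le0.$$

The claim follows from $\Phi(0)=f_k(y)$ and $\Phi(1)=\psi_{A_k}(y)$. ∎

*Lemma 8:* $\psi_{A_1+\cdots+A_K}(0)\le\psi_{A_1}\circ\cdots\circ\psi_{A_K}(0)$.

*Proof:* We first show that $A_l/A_k$ is nonincreasing on $[0,z_k)$ whenever $l>k$. For $y\le z_l$,

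$$A_k(y)-A_l(y)=A_k(z_l)-(z_l-y)\ln(\rho_k/\rho_l).$$

This difference is nondecreasing. It is also nonnegative, because $h(z_l)=z_l/\rho_l$ gives

$$A_k(z_l)\ge g_k(z_l)=(\rho_k/\rho_l-1)z_l\ge z_l\ln(\rho_k/\rho_l).$$

Since $A_k$ is positive and nonincreasing on $[0,z_k)$, the ratio $A_l/A_k=1-(A_k-A_l)/A_k$ is nonincreasing up to $z_l$. It is zero afterward.

Now fix $k$ with $z_k>0$, and put $A=A_k$ and $C=\sum_{l>k}A_l$. Let $u(t)$ and $v(t)$ be the flows from zero of $A+C$ and $C$. Then $v(t)\le u(t)<z_k$, since both fields are Lipschitz and vanish at $z_k$. With $I(y)=\int_0^ydx/A(x)$,

$$I(u(1))=1+\int_0^1\frac CA(u(t))\,dt\le1+\int_0^1\frac CA(v(t))\,dt=1+I(v(1)).$$

The right side equals $I(\psi_A(v(1)))$. Hence $\psi_{A+C}(0)\le\psi_A(\psi_C(0))$, which is also trivially true if $z_k=0$. Apply this inequality for $k=1,\ldots,K-1$, using monotonicity of the flows. ∎

Lemmas 2, 7 and 8, followed by (8) and Theorem 1, give

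$$V\ge f_1\circ\cdots\circ f_K(0)\ge\psi_{\sum_kA_k}(0)\ge\frac1\kappa\int_0^\infty(1-Q)\ge\frac R\kappa.$$

This proves Theorem 4. ∎

## VI. Performance Limits

### A. Throughput Examples

*Theorem 5:* Under the linear cost, the following statements hold.

(a) The supremum of $R/V$ over all $N$ and all independent rate distributions tends to $\alpha$ as $\beta\to0$.

(b) For identically distributed channels, the supremum of $R/V$ over all $N$, $\beta$ and distributions is $\kappa$. It can be approached with both $\beta$ and $\Pr[X_i>0]$ tending to zero.

(c) There are identical channels in the Rayleigh model with $R/V>1.22$.

*Proof:* For fixed channels and small $\beta$, we have $K=N$ and

$$(1-N\beta)E\max_iX_i\le R\le E\max_iX_i.$$

By (2), $V$ tends to the best stopping value with free observations as $\beta\to0$.

*(a)* Choose a finite family whose ratio in Fact 1 is arbitrarily close to $\alpha$, and let $\beta\to0$. Theorem 3(c) supplies the matching upper bound.

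*(b)* The upper bound is Theorem 4. For the lower bound, choose $n$ and a distribution $F$ whose ratio in Fact 2 is arbitrarily close to $\kappa$. By Section IV-A, we may assume $F(0)>0$.

Use $nm$ channels with distribution $F^{1/m}$. The expected maximum is unchanged. The stopping value with free observations does not increase, since revealing each block of $m$ channels at once can only help and reproduces the original problem. Also $\Pr[X_i>0]=1-F(0)^{1/m}\to0$. Take $m$ large and then $\beta$ small.

*(c)* Take $N>4$ channels with $\theta_i=4/N$ and $\gamma_i=\gamma$. Let $\beta\to0$, then $\gamma\to0$, and then $N\to\infty$.

As $\gamma\to0$, the scaled rate $X_i/\gamma$ converges in mean to a variable with tail $(4/N)e^{-x}$ and curve $y+(4/N)e^{-y}$. The $N$-fold composition of this curve is the Euler scheme for $y'=4e^{-y}$ on $[0,1]$. Therefore

$$\frac V\gamma\to\ln5=1.609\ldots,$$

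whereas

$$\frac R\gamma\to\int_0^\infty\big(1-e^{-4e^{-x}}\big)dx=\int_0^4\frac{1-e^{-u}}u\,du=1.967\ldots.$$

The limiting ratio is $1.222\ldots$. ∎

### B. Discussion

*1) Consequence for learning:* Slots are independent in [1], so no learning policy with recall earns more than $R$ per slot in expectation. By Theorem 2, the strategy that IE-OSP seeks already earns at least 72.5% of that amount. In the example of Theorem 5(c), a user with recall and known statistics earns over 22% more than any learner confined to the protocol of [1].

*2) What remains open:* For Rayleigh channels with the particular rate function $\ln(1+q)$, we locate the worst ratio between $1.22$ and $1.38$ but do not determine it. For single-crossing channels it lies between $\kappa$ and $\alpha$, which differ by less than 3%. We do not determine $\alpha$, and any improvement to Fact 1 carries over directly. We also leave open whether $R\le\alpha V$ holds for arbitrary distributions at every fixed $\beta$.

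## VII. Conclusion

Ranking the channels separately at each rate level bounds every adaptive probing strategy with recall. For single-crossing channels, convex lanes and a matching argument turn that bound into a fixed sensing order without recall. As a result, recall improves the optimal throughput in the model of [1] by less than 38%, and sometimes by more than 22%. With arbitrary rate distributions, the worst ratio is exactly $\kappa$ for identical channels and tends to $\alpha$ for heterogeneous channels as the probing cost vanishes.

## References

[1] P. Yang, B. Li, J. Wang, X.-Y. Li, Z. Du, Y. Yan, and Y. Xiong, "Online sequential channel accessing control: A double exploration vs. exploitation problem," *IEEE Trans. Wireless Commun.*, 2015, doi:10.1109/TWC.2015.2424413.

[2] A. Sabharwal, A. Khoshnevis, and E. Knightly, "Opportunistic spectral usage: Bounds and a multi-band CSMA/CA protocol," *IEEE/ACM Trans. Netw.*, vol. 15, no. 3, 2007.

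[3] H. Jiang, L. Lai, R. Fan, and H. V. Poor, "Optimal selection of channel sensing order in cognitive radio," *IEEE Trans. Wireless Commun.*, vol. 8, no. 1, 2009.

[4] S. Guha, K. Munagala, and S. Sarkar, "Information acquisition and exploitation in multichannel wireless systems," arXiv:0804.1724, 2008.

[5] N. B. Chang and M. Liu, "Optimal channel probing and transmission scheduling for opportunistic spectrum access," *IEEE/ACM Trans. Netw.*, vol. 17, no. 6, 2009.

[6] J. Liu, Z. Chen, K. Wang, H. Luo, and L. J. Ratliff, "Improved regret and contextual linear extension for Pandora's box and prophet inequality," in *Proc. NeurIPS*, 2025.

[7] K. Wang, "Optimal no-regret learning for repeated prophet inequality," arXiv:2609.23265, 2026.

[8] T. P. Hill and R. P. Kertz, "Comparisons of stop rule and supremum expectations of i.i.d. random variables," *Ann. Probab.*, vol. 10, 1982.

[9] R. P. Kertz, "Stop rule and supremum expectations of i.i.d. random variables: A complete comparison by conjugate duality," *J. Multivariate Anal.*, vol. 19, 1986.

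[10] J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk, and T. Vredeveld, "Posted price mechanisms for a random stream of customers," in *Proc. ACM EC*, 2017.

[11] B. Peng and Z. G. Tang, "Order selection prophet inequality: From threshold optimization to arrival time design," in *Proc. IEEE FOCS*, 2022.

[12] A. Bubna and A. Chiplunkar, "Prophet inequality: Order selection beats random order," in *Proc. ACM EC*, 2023.

[13] A. Liu, R. Paes Leme, M. Pál, J. Schneider, and B. Sivan, "Variable decomposition for prophet inequalities and optimal ordering," in *Proc. ACM EC*, 2021.

[14] M. L. Weitzman, "Optimal search for the best alternative," *Econometrica*, vol. 47, 1979.

[15] R. Kleinberg, B. Waggoner, and E. G. Weyl, "Descending price optimally coordinates search," in *Proc. ACM EC*, 2016.

[16] D. Segev and S. Singla, "Efficient approximation schemes for stochastic probing and prophet problems," in *Proc. ACM EC*, 2021.

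[17] B. Epstein and W. Ma, "Selection and ordering policies for hiring pipelines via linear programming," *Oper. Res.*, 2024.

[18] G. Gallego and D. Segev, "A constructive prophet inequality approach to the adaptive ProbeMax problem," arXiv preprint, 2022.

[19] P. Whittle, "Multi-armed bandits and the Gittins index," *J. Roy. Statist. Soc. B*, vol. 42, 1980.

[20] P. K. Agarwal, B. Aronov, T. M. Chan, and M. Sharir, "On levels in arrangements of lines, segments, planes, and triangles," *Discrete Comput. Geom.*, vol. 19, 1998.

[21] T. K. Dey, "Improved bounds for planar $k$-sets and related problems," *Discrete Comput. Geom.*, vol. 19, 1998.
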